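# On the geometry of palisade currents in electrodiffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which cortical surfaces can carry a nonzero extracellular current that flows exactly along their normals, as in the palisade picture of pyramidal dipoles. We consider smooth solutions of the source-free Nernst-Planck and Gauss equations for one ion species of positive density, without initial or boundary conditions. If the material parameters depend only on depth and time, with the normal as a principal axis, the surface must be part of a plane, sphere, circular cylinder, circular cone or torus of revolution. All five occur. In a homogeneous isotropic medium without fixed charge, exactly the first four occur. In that medium a closed cortex must be a sphere with a spherically symmetric field, and on a flat cortex the only laterally varying solutions are rigidly displaced Poisson-Boltzmann equilibria.

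## 1 Introduction

The parallel arrangement of pyramidal cells has long been the standard explanation for the strength of the *local field potential* (LFP) and the *electroencephalogram* (EEG). Apical dendrites stand perpendicular to the cortical surface, so their dipoles add up [1]. Most forward models feed the membrane currents of these cells into an Ohmic volume conductor [2]. Others admit non-resistive media [3] or resolve ionic concentrations by the *Poisson-Nernst-Planck equations* [4].

Beim Graben and Rodrigues [5] proposed a direct coupling of neural fields to electrodiffusion. Their neural field delivers a current density directed along the dendritic trunks. They identify it with the Nernst-Planck current of one ion species, eliminate the electric field, and obtain a scalar equation for the charge density. The field potential is then to be recovered from charge and current.

However, the scalar equation is only a necessary condition. The recovered field must also be a gradient, and the prescribed current must conserve the computed charge. We therefore ask when a current along the cortical normals, which we call a *palisade current*, is compatible with the full equations. This turns out to be a question about the shape of the cortex.

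The closest results known to us concern other equations. In the *Matzoh ball soup problem* one seeks solutions of the heat equation whose level surfaces do not move [6]. Magnanini and Marini [7] proved, without boundary conditions, that such a solution either separates in space and time or has planes, circular cylinders or spheres as level surfaces. Guilfoyle [8] obtained the same three geometries for incompressible Euler flows with fixed straight streamlines. These are the surfaces of constant principal curvatures, called *isoparametric* [9]. For the Poisson-Nernst-Planck equations, curvature effects have been studied in particular domains [10], but we know of no such classification.

Our problem has more freedom than these. The flow is compressible, and neither the density nor the electric potential need be constant on the cortical layers. Accordingly, two non-isoparametric surfaces appear.

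In this paper, we first reduce the model to one equation that is rational in the depth variable (Sec. 2). Its poles lie at the focal points of the surface. Reading curvature off such poles is a classical device in the theory of isoparametric surfaces, which we adapt to unknown density and velocity profiles. This yields five surfaces for laminar media (Sec. 3) and four for a homogeneous medium (Sec. 4). Section 5 determines the field potentials of flat and closed cortices in the homogeneous case, and adds two results on several ion species and on membrane sources.

## 2 Palisade Model

Let $\Gamma\subset\mathbb R^3$ be a smooth connected surface with unit normal $\mathbf n$ and principal curvatures $\kappa_1,\kappa_2$. The cortex $C$ consists of the points $\mathbf x+z\mathbf n(\mathbf x)$, with $\mathbf x\in\Gamma$ and depth $z$ in an open interval. We assume that $(\mathbf x,z)$ are coordinates on $C$. The layer at depth $z$ has Laplace-Beltrami operator $\Delta_z$ and relative area element
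$$G=(1+z\kappa_1)(1+z\kappa_2)>0 .$$

In dimensionless units, the charge density $\rho>0$, potential $\varphi$ and current density $\mathbf j$ obey
$$\mathbf j=-\mu(\nabla\rho+\rho\nabla\varphi),\tag{1}$$
$$\partial_t\rho+\nabla\cdot\mathbf j=0,\tag{2}$$
$$-\nabla\cdot(\epsilon\nabla\varphi)=\rho-b \tag{3}$$
on $C$ during an open time interval. All functions are smooth. For $b=0$ this is the system of [5]. We distinguish two kinds of media.

- In a *laminar medium*, the mobility $\mu$ and permittivity $\epsilon$ have positive eigenvalues $\mu_\perp,\epsilon_\perp$ along $\mathbf n$ and $\mu_\parallel,\epsilon_\parallel$ on the tangent planes. These eigenvalues and the fixed charge $b$ depend only on $(z,t)$.
- In the *homogeneous medium*, $\mu=\epsilon=1$ and $b=0$.

A solution carries a *palisade current* if $\mathbf j$ is parallel to $\mathbf n$ at all points and times.

### 2.1 Comoving Coordinates

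Equation (1) reads $\mathbf j=-\rho\mu\nabla\psi$ with the electrochemical potential $\psi=\log\rho+\varphi$. Hence the palisade condition means $\psi=\psi(z,t)$, and then
$$\mathbf j=\rho v\,\mathbf n,\qquad v=v(z,t)=-\mu_\perp\psi_z .\tag{4}$$

Suppose $v(z_0,t_0)\neq0$. Near this point, let $Z(z,t)$ be the depth at time $t_0$ of the trajectory of $\dot z=v$ through $(z,t)$. Put $p=Z_z>0$, so that $Z_t=-vp\ne0$. Both $p$ and $\rho G$ solve $F_t+(vF)_z=0$, so their ratio is constant along trajectories. Thus
$$\rho=\frac{p\,e^{W(\mathbf x,Z)}}{G},\qquad \varphi=\log G-W+\chi,\qquad \chi=\psi-\log p. \tag{5}$$
We may replace $Z$ by an increasing function of itself, which adds a function of $Z$ to $W$. We call this *relabeling*.

Since $Z_t\neq0$, we can use $(z,Z)$ as coordinates on a small rectangle, which we shrink whenever convenient. In these coordinates $\partial_z$ is taken at fixed $Z$, while the depth derivative at fixed time is
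$$\mathcal D=\partial_z+p\,\partial_Z .$$
Equation (3) reads $-\epsilon_\parallel G\Delta_z\varphi-\mathcal D(\epsilon_\perp G\,\mathcal D\varphi)=G(\rho-b)$. Inserting (5) yields
$$G\Delta_z(W-\log G)+G\,(a_1W_{ZZ}+a_2W_Z+a_3)+G_z\,(a_4W_Z+a_5)+a_6G_{zz}=a_0e^W. \tag{6}$$
The coefficients $a_k(z,Z)$ do not depend on $\mathbf x$. We only need to know that $a_0=p/\epsilon_\parallel$ and $a_4=p\epsilon_\perp/\epsilon_\parallel$ are positive.

### 2.2 Rational Coefficients

For fixed $Z$, Eq. (6) is a family of linear equations for the $a_k$, indexed by $\mathbf x$. Their coefficients are rational in $z$.

**Lemma 1.** *Let functions $a_0,\dots,a_m$ on an interval solve a family of inhomogeneous linear equations whose coefficients are rational functions without poles there. Then the family has a solution in the field $\mathbb R(z)$. It can be chosen such that every component that had no zero on the interval is a nonzero rational function.*

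*Proof.* Suppose the family has no solution over $\mathbb R(z)$, or all its solutions have $a_k=0$. Then a finite $\mathbb R(z)$-linear combination of the equations reads $0=1$, or $a_k=0$, respectively. Evaluating at a point where the multipliers are regular contradicts the hypotheses. Finally, an affine space over an infinite field is not a finite union of proper affine subspaces. ∎

We may thus take the $a_k$ in (6) to be rational, with $a_0a_4\not\equiv0$. Their poles are finitely many and independent of $\mathbf x$. All other factors in (6), apart from the first term, are polynomial in $z$. This gives our main tool.

**Lemma 2.** *Fix $Z$, and let $\kappa_i\ne0$ and $d\kappa_i\neq0$ on an open part of $\Gamma$. For a dense set of its points $\mathbf x$, the rational function $z\mapsto G\Delta_z(W-\log G)$ has no pole at the focal point $z=-1/\kappa_i(\mathbf x)$.*

## 3 Laminar Medium

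By a torus we mean the surface obtained by rotating a circle about an axis that lies in its plane and misses its center.

**Theorem 1.** *If a laminar medium carries a palisade current $\mathbf j\not\equiv0$, then $\Gamma$ is an open part of a plane, a sphere, a circular cylinder, a circular cone or a torus. Each of these surfaces occurs.*

### 3.1 Exact Solutions

In the examples we shift the origin of $z$ and take $\epsilon=1$, $b=0$. Let $(r,\theta,y)$ be cylindrical coordinates.

*Plane, cylinder and sphere.* Let $z$ be the distance from a plane, a line or a point, and let $d=1,2,3$, respectively. For $\mu=1$ and $t>0$, a solution is $\rho=1/t$, $\varphi=-z^2/(2dt)$.

*Cone.* Let $z=r\cos\gamma+y\sin\gamma$ with $0<\gamma<\pi/2$. For $\mu=1$, put
$$\rho=\frac{\cos\gamma}{r},\qquad \varphi=\log r-z .\tag{7}$$
Then $-\Delta\varphi=\rho$, and $\mathbf j=\rho\nabla z$ is divergence free.

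*Torus.* Let
$$r=R+z\cos\eta>0,\qquad y=z\sin\eta,\qquad z>0,\quad R\neq0. \tag{8}$$
Choose a constant $a$ with $aR>0$ and $a<3z$ throughout $C$, and put
$$\rho=\frac{aR}{z^3r},\qquad \varphi=\log r-\frac az,\qquad \mu=\frac{z^4}{3z-a}.$$
Here $\log r$ is harmonic and $\Delta f(z)=f''+2f'/z-Rf'/(zr)$, so (3) holds. Moreover $\mathbf j=aR\,\mathbf n/(zr)$. This is divergence free because the layers have area element $zr\,d\theta\,d\eta$.

### 3.2 Focal Points

We now prove necessity. Near a non-umbilic point choose curvature line coordinates, with metric $h_1^2d\xi^2+h_2^2d\eta^2$ on $\Gamma$. With $l_i=1+z\kappa_i$ we have
$$h_1h_2\,G\Delta_zF=\Big(\frac{h_2l_2}{h_1l_1}F_\xi\Big)_\xi+\Big(\frac{h_1l_1}{h_2l_2}F_\eta\Big)_\eta .$$
Take $F=W-\log l_1-\log l_2$. At $l_1=0$ the second term is regular, while the first has the leading singularity
$$\frac{2h_2l_2z^2(\partial_\xi\kappa_1)^2}{h_1l_1^3}.$$
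Lemma 2 therefore forces $\partial_\xi\kappa_1=0$. Likewise $\partial_\eta\kappa_2=0$. Hence $\kappa_1=\kappa_1(\eta)$ and $\kappa_2=\kappa_2(\xi)$, which is the defining property of the *cyclides of Dupin* [11].

### 3.3 General Cyclides

Next we exclude that $\kappa_1'$ and $\kappa_2'$ are both nonzero at some point. If they were, we could work on an open set where $R_i=1/\kappa_i$ are finite, $R_i'\neq0$, and $L=R_1-R_2>0$.

The Codazzi equations say that $h_1|\kappa_1-\kappa_2|$ is independent of $\eta$ and $h_2|\kappa_1-\kappa_2|$ is independent of $\xi$. We can therefore rescale $\xi,\eta$ so that $h_i=|R_i|/L$. The Gauss map then has the metric $(d\xi^2+d\eta^2)/L^2$. Its curvature is one, that is, $L^2(\partial_\xi^2+\partial_\eta^2)\log L=1$, or
$$L\,(R_1''-R_2'')=R_1'^2+R_2'^2+1 .\tag{9}$$

Fix $Z$ and put $\hat G=R_1R_2G=(z+R_1)(z+R_2)$ and $N=W+\log|R_1R_2|-\log L$. The formula for $\Delta_z$ and Eq. (9) give
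$$\hat G\Delta_z(W-\log G)=1+L^2\Big[N_{\xi\xi}+N_{\eta\eta}-\frac{(LN_\xi)_\xi}{z+R_1}+\frac{(LN_\eta)_\eta}{z+R_2}\Big].\tag{10}$$
By Lemma 2, $LN_\xi=\alpha(\eta)$ and $LN_\eta=\beta(\xi)$. Equality of the mixed derivatives of $N$ means
$$L\,(\alpha'-\beta')=\alpha R_1'+\beta R_2' .\tag{11}$$

Both (9) and (11) have the form $L\,(A(\eta)-B(\xi))=A_1(\eta)+B_1(\xi)$. Applying $\partial_\xi\partial_\eta$ to such an equation gives $A'/R_1'=-B'/R_2'=k$, a constant. Hence
$$A=kR_1+k_1,\qquad B=-kR_2+k_2,\qquad A_1=\Pi(R_1),\qquad B_1=-\Pi(R_2),$$
where $\Pi(R)=kR^2+(k_1-k_2)R+k_3$.

For (9) this yields a polynomial $Q$ with $R_1'^2=Q(R_1)$ and $R_2'^2=-1-Q(R_2)$. It takes both signs, so it is not constant. For (11), differentiate $\alpha R_1'=\Pi(R_1)$ and $\beta R_2'=-\Pi(R_2)$, and insert $\alpha'=kR_1+k_1$ and $\beta'=-kR_2+k_2$. We obtain the polynomial identities
$$\Pi Q'=2(kR-k_2)\,Q=2(kR+k_1)(Q+1).$$
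The second equality says $-(k_1+k_2)Q=kR+k_1$. If $k\neq0$, then $Q$ has degree one, and the coefficients of $R^2$ in the first equality disagree. So $k=0$. Then $k_1=k_2=0$ and $\Pi=0$. Thus $\alpha=\beta=0$, and $N$ is constant.

Multiplied by $R_1R_2$, Eq. (6) now becomes
$$1+\hat G\,(a_1W_{ZZ}+a_2W_Z+a_3)+\hat G_z\,(a_4W_Z+a_5)+2a_6=\lambda a_0L,\qquad \lambda=\pm e^N .$$
Divide by $a_4$, evaluate at $z=-R_1$ and $z=-R_2$, where $\hat G_z=\mp L$, and add. The terms with $W_Z$ cancel, leaving
$$\tau(R_1)+\tau(R_2)-(R_1-R_2)\big(\sigma(R_1)-\sigma(R_2)\big)=\lambda(R_1-R_2)\big(\omega(R_1)+\omega(R_2)\big).$$
Here $\tau(R),\sigma(R),\omega(R)$ are the values of $(1+2a_6)/a_4$, $a_5/a_4$, $a_0/a_4$ at $z=-R$.

Since $(R_1,R_2)$ fills an open set, this is an identity of rational functions in two variables. Its left side is symmetric and its right side antisymmetric, so both vanish. Hence $\omega=0$, contradicting $a_0\not\equiv0$.

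### 3.4 Surfaces of Revolution

On every coordinate rectangle without umbilics, one principal curvature, say $\kappa_2$, is therefore constant. The Codazzi equations allow the normalization $h_2=1$, $h_1=1/|\kappa_1-\kappa_2|$. Both fundamental forms are then diagonal and depend only on $\eta$.

The $\xi$-curves have constant normal and geodesic curvature and no geodesic torsion. Their Darboux frames thus move by a uniform rotation or translation. The $\eta$-curves are geodesic lines of curvature with constant curvature $\kappa_2$, hence circles or lines in the normal planes of the $\xi$-curves. The surface is swept out by moving one of them. Being non-umbilic, it is a circular cylinder, a circular cone or a torus.

Two such surfaces that share an open piece coincide, so each component of the non-umbilic set lies on a single one. There $|\kappa_1-\kappa_2|$ is a positive constant divided by the distance from the axis. It cannot tend to zero at a finite point, so the component has no boundary in $\Gamma$ and equals $\Gamma$. If all points are umbilic, $\Gamma$ is part of a plane or a sphere. This proves Theorem 1. ∎

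## 4 Homogeneous Medium

The toroidal example needed a graded mobility. We now show that some inhomogeneity is unavoidable, also for time-dependent currents.

**Theorem 2.** *If the homogeneous medium carries a palisade current $\mathbf j\not\equiv0$, then $\Gamma$ is an open part of a plane, a sphere, a circular cylinder or a circular cone. Each of these surfaces occurs.*

By Theorem 1 and Sec. 3.1, it remains to exclude the torus.

### 4.1 Toroidal Equation

Use the coordinates (8), and set
$$c=\cos\eta,\qquad u=zp,\qquad \delta=z\mathcal D=z\partial_z+u\partial_Z .$$
We restrict $c$ to an interval avoiding $0$ and $\pm1$. After absorbing a function of $\mathbf x$ into $W$, Eq. (5) reads $\rho=ue^W/(z^2r)$ and $\varphi=\log r-W+\chi$, now with $\chi=\psi-\log u+2\log z$. Put $g=-\delta\chi$. The relations $\delta\psi=-zv$ and $Z_t=-vp$ give
$$z^2Z_t=\delta u-(g+2)u\neq0 .\tag{12}$$
Gauss' law becomes
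$$\delta\big(r(uW_Z+g)\big)+(rW_\eta)_\eta+z^2W_{\theta\theta}/r=ue^W .\tag{13}$$

Lemma 2, applied at the focal points $r=0$, gives $W_{\theta\theta}=0$. The left side of (13) is then affine in $\theta$. So is $e^W$, and hence $W_\theta=0$. Using $\delta r=r-R$, we rewrite (13) as
$$\frac{uX+RY+Rg}{r}=\Lambda+u^2W_{ZZ}+\tilde uW_Z+f,\tag{14}$$
where
$$X=e^W+RW_Z,\quad Y=\frac{1-c^2}{c}W_c,\quad \Lambda=W_{\eta\eta}+Y,\quad \tilde u=\delta u+u,\quad f=\delta g+g .$$
The functions $X,Y,\Lambda$ depend on $(c,Z)$, and $u,\tilde u,g,f$ depend on $(z,Z)$.

After shrinking the domain of $(c,z,Z)$, either $W_{cZ}\equiv0$, or $\partial_zu\equiv0$, or neither of these derivatives has a zero.

### 4.2 Special Cases

**The case $W_{cZ}\equiv0$.** Relabel so that $W=W(c)$, and return to the variables $(z,t)$. Equation (13) reads
$$ue^W=RW_{\eta\eta}+z(cW_\eta)_\eta+R\,\delta g+czf .$$

Suppose $1,c,e^W$ are linearly independent. Differentiating twice in $z$ shows that $u$, $\delta g$ and $zf$ are affine in $z$. If $\delta g=\alpha+\beta z$, then $zf$ equals $\alpha z\log z+2\beta z^2$ plus an affine function, so $\delta g=0$. Differentiating the equation in $t$ gives $u_t=0$, so $Z_t$ is independent of $z$. The right side of (12) is affine in $z$, which forces $Z_t=0$, a contradiction.

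Otherwise $e^W=\alpha c+\beta$. If $\alpha\ne0$, the term $rW_{\eta\eta}$ has an uncancelled double pole at a complex zero of $\alpha\cos\eta+\beta$. So we may relabel to get $W=0$. Then $f=0$ and $u=-Rg$, whence
$$g=-a(t)/z,\qquad Z=a_*(t)-Ra(t)/z .$$
The left side of (12) is polynomial in $z$, while the right side is $Ra^2/z^2-3Ra/z$. Thus $a=0$, contradicting $u>0$.

**The case $\partial_zu\equiv0$.** Relabel so that $u=1$ and $Z=\log z+a(t)$. With $\gamma=z^2\dot a\ne0$, Eq. (12) gives $g=-2-\gamma$ and $f=-2-3\gamma$. Equation (14) becomes
$$(3r-R)\gamma=\alpha r-\beta,\qquad \alpha=\Lambda+W_{ZZ}+W_Z-2,\qquad \beta=X+RY-2R .$$
For fixed $Z$, this makes $\gamma$ a Möbius function of $z$ whose only possible pole is $z=-2R/(3c)$. But $\gamma$ is independent of $c$, so it is constant in $z$. Since $\delta\gamma=2\gamma$, we have $\gamma=ke^{2Z}$ with $k\neq0$. Moreover $\alpha=3\gamma$ and $\beta=R\gamma$.

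Write $K=e^{2Z-W}$ as a function of $(y_1,y_2)=e^Z(\cos\eta,\sin\eta)$. The last two relations are equivalent to
$$K_{y_1}=y_1\,(1/R-kK),\qquad |\nabla K|^2-K\Delta K=2kK^2+K/R .$$
The first gives $K=1/(kR)+h(y_2)e^{-ky_1^2/2}$. In the second, the terms free of exponentials then give $0=3/(kR^2)$, a contradiction.

### 4.3 General Case

Now $W_{cZ}\ne0$ and $\partial_zu\neq0$ throughout. Let $\mathcal R$ denote the functions that, after shrinking, are rational in $c$ with coefficients smooth in $Z$. This class is closed under differentiation and rational operations.

**Step 1: $e^W\in\mathcal R$.** For fixed $Z$, let $\mathcal S_Z$ be the span of $1,u^2,\tilde u$ as functions of $z$. We may assume that its dimension is constant.

Suppose $u/r$ and $1/r$ are linearly independent modulo $\mathcal S_Z$ at some $(c,Z)$. Evaluating (14) at finitely many depths and applying Cramer's rule gives $X,Y\in\mathcal R$. Then $W_c$ and $e^WW_c=X_c-RW_{cZ}$ belong to $\mathcal R$, and so does $e^W$.

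Otherwise, for all $(c,Z)$, some nontrivial combination of $u/r$ and $1/r$ lies in $\mathcal S_Z$. Four such combinations, taken for distinct $c$, are linearly dependent. The four functions $1/r$ are independent, so this relation expresses $u$ as a rational function of $z$ of degree at most three. After shrinking, its coefficients and poles are smooth in $Z$, and the poles of $u$ and $\tilde u$ have constant orders.

As $u$ is not constant in $z$, it has a pole $z_*(Z)\in\mathbb C\cup\{\infty\}$, of order $m$ say. Multiply (14) by $r$ and differentiate twice in $c$:
$$u^2(rW_{ZZ})_{cc}+\tilde u\,(rW_Z)_{cc}=uX_{cc}+RY_{cc}-(r\Lambda)_{cc}.$$
The right side has a pole of order at most $m$ at $z_*$. Let $(\alpha,\beta)\ne(0,0)$ be the leading Laurent coefficient of the pair $(u^2,\tilde u)$, whose order is at least $2m$. Comparing leading terms gives
$$\alpha W_{ZZ}+\beta W_Z\in\operatorname{span}\{1/r_0,\;c/r_0\},\tag{15}$$
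where $r_0=R+z_*c$ for finite $z_*$, and $r_0=c$ for $z_*=\infty$.

If $\alpha\equiv0$, then $W_Z\in\mathcal R$. Differentiating (13) in $Z$ at fixed $z$ gives $e^W(u_Z+uW_Z)\in\mathcal R$. The bracket is a nonzero element of $\mathcal R$ because $W_{cZ}\neq0$. So again $e^W\in\mathcal R$.

It remains to exclude $\alpha\neq0$ on an interval. There $z_*$ is constant, since a moving pole would give $uu_Z$, and hence $\tilde u$, the order $2m+1>2m$. Thus (15) is a linear differential equation in $Z$ with forcing in a fixed two-dimensional space. Consequently the functions $W(\cdot,Z)$ span a finite-dimensional space $V$, which also contains $W_Z$ and $W_{ZZ}$.

Choose a basis of $V$ of the form $W(\cdot,Z_i)$. At a fixed depth, (13) is an analytic system of ordinary differential equations for this basis, which is therefore analytic in $\eta$. By (13) again, all $W(\cdot,Z)$ and $e^{W(\cdot,Z)}$ lie in one finitely generated field. Its generators are $\cos\eta$, $\sin\eta$, and the basis functions with their first two derivatives.

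We now use Ax's theorem [12]: if analytic functions $w_1,\dots,w_n$ of one variable are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(w_1,\dots,w_n,e^{w_1},\dots,e^{w_n})$ has transcendence degree at least $n+1$ over $\mathbb C$. Since $W_{cZ}\ne0$, the functions $W(\cdot,Z)$ are pairwise distinct modulo constants. They are uncountably many, so $n$ can be taken arbitrarily large. This contradicts finite generation and completes Step 1.

**Step 2: a moving singularity.** Since $W_{cZ}\neq0$, some zero or pole of $e^W$ moves with $Z$. After shrinking, it has constant order $m\neq0$ and lies at a complex point $c=\cos\eta_*(Z)\notin\{0,\pm1\}$ with $\eta_*'\neq0$. Put
$$h=\eta-\eta_*,\qquad \nu=\delta\eta_*=u\eta_*',\qquad r_*=R+z\cos\eta_* .$$
Equation (13) is now an identity of meromorphic functions of $\eta$. As $W-m\log h$ is regular, the left side equals
$$-\frac{m\,r_*(1+\nu^2)}{h^2}-\frac{m\,\delta(r_*\nu)}{h}+O(1).$$
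The first coefficient does not vanish identically, because $\nu$ varies with $z$. Comparison with $ue^W$ gives $m=-2$ and
$$r_*(1+\nu^2)=A\nu,\qquad \delta(r_*\nu)=B\nu,$$
where $A\ne0$ and $B$ depend only on $Z$. Apply $\delta$ to $r_*^2+(r_*\nu)^2=A\,r_*\nu$ and divide by $r_*$. This gives
$$2\,\delta r_*=(A'/\eta_*')\,\nu^2+B(1-\nu^2),$$
a polynomial in $\nu$. On the other hand, direct differentiation gives
$$\delta r_*=(r_*-R)(1-\nu\tan\eta_*)=\Big(\frac{A\nu}{1+\nu^2}-R\Big)(1-\nu\tan\eta_*).$$
This has a pole at one of the points $\nu=\pm i$ at least. For fixed $Z$ the variable $\nu$ takes infinitely many values, so the two expressions cannot agree. Theorem 2 is proved. ∎

## 5 Observation Model

We next ask whether an admissible surface can display a spatial pattern of activity. We call a solution *uniform* if $\rho$ and $\varphi$ depend only on $(z,t)$.

**Theorem 3.** *Let the homogeneous medium carry a palisade current $\mathbf j\not\equiv0$.*

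*(a) If $\Gamma$ is flat, then either the solution is uniform, or*
$$v=v(t),\qquad \rho_t+v\rho_z=0,\qquad \Delta\log\rho=\rho .\tag{16}$$
*Conversely, every positive solution of (16) gives a palisade solution with $\varphi=-\log\rho-vz$.*

*(b) If $\Gamma$ is compact without boundary, then it is a round sphere and the solution is uniform.*

Equation (16) describes a Poisson-Boltzmann equilibrium that is displaced rigidly by a spatially constant field. Its current, when present, passes through all layers. Hence a current that vanishes on one layer of a flat cortex, as a dipole current does at an insulating boundary, is always uniform.

### 5.1 Lateral Variation

In (b), Theorem 2 already shows that $\Gamma$ is a sphere. In both parts, let $T$ be an infinitesimal translation or rotation tangent to the layers. From $T\psi=0$ and Eq. (3) we get $\Delta(T\varphi)=\rho\,T\varphi$. By unique continuation [13], a solution of this equation that vanishes on an open set vanishes on $C$.

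Thus uniformity on a depth interval implies uniformity at all depths at the same time. The flow of $v$ carries uniform layers to uniform layers, so the set of times of uniformity is open and closed. If the solution is not uniform, the non-uniform layers are therefore dense at every time. We assume this from now on.

Write $[F]$ for the class of $F$ modulo functions independent of $\mathbf x$.

**Lemma 3.** *If $[W]\neq0$, and both $[W_Z]$ and $[W_{ZZ}]$ are multiples of $[e^W]$ on an interval of $Z$, then $[W_Z]=0$ there.*

*Proof.* Differentiating $W_Z=\lambda e^W+\lambda_0$ shows that $W_{ZZ}$ is a quadratic polynomial in $e^W$ with leading coefficient $\lambda^2$. It is also affine in $e^W$, which takes infinitely many values on $\Gamma$. Hence $\lambda=0$. ∎

### 5.2 Flat Cortex

With $q=\mathcal Dp$, Eq. (6) gives
$$[\Delta_0W]+p^2[W_{ZZ}]+q[W_Z]=p[e^W].$$
Suppose $v\,\mathcal Dv\neq0$ on a non-uniform layer. Since $v\,\partial_zp=-p\,\mathcal Dv$, we may use $p$ instead of $z$ as a variable at fixed $Z$. Two differentiations yield
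$$2p[W_{ZZ}]+q_p[W_Z]=[e^W],\qquad 2[W_{ZZ}]+q_{pp}[W_Z]=0 .$$
Thus $(q_p-pq_{pp})[W_Z]=[e^W]\ne0$. So $[W_Z]$ is a nonzero multiple of $[e^W]$, and $[W_{ZZ}]$ is a multiple as well. This contradicts Lemma 3.

By density, $v\,\mathcal Dv=0$ everywhere, so $v=v(t)$. Equations (2) and (3) then reduce to (16). The converse follows by substitution. This proves (a).

### 5.3 Closed Cortex

Let $z$ be the radius and $\Delta_{\mathbb S}$ the Laplacian of the unit sphere. Near a non-uniform layer with $v\neq0$, Gauss' law gives
$$[\Delta_{\mathbb S}W]+P[W_{ZZ}]+Q[W_Z]=p[e^W],\qquad P=z^2p^2,\quad Q=\mathcal D(z^2p)=2zp+z^2q .$$
If Lemma 3 applies, then $\Delta_{\mathbb S}W-pe^W$ is constant on the sphere. Comparing a maximum and a minimum of $W$ gives $[W]=0$, a contradiction.

So $[W_{ZZ}],[W_Z],[e^W]$ span at least two dimensions on an interval of $Z$. Subtracting the equations for different depths shows that, for each such $Z$, the curve $z\mapsto(P,Q,p)$ lies on a line. If $\partial_zp\equiv0$, this curve is a parabola. Hence, after shrinking, $\partial_zp\neq0$ and
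$$P=A+Bp,\qquad Q=A_1+B_1p,$$
with coefficients depending on $Z$. Separating powers of $p$ gives
$$[\Delta_{\mathbb S}W]+A[W_{ZZ}]+A_1[W_Z]=0,\qquad B[W_{ZZ}]+B_1[W_Z]=[e^W].$$
Moreover $z^2p=B+A/p$, so that $Q=A'+B'p-Aq/p^2$.

If $A\equiv0$, then $A_1=0$. Thus $\Delta_{\mathbb S}W$ is constant on the closed sphere, and $[W]=0$.

If $A\neq0$ on an interval, then $q/p^2$ is affine in $p$. Hence $2zp=Q-Pq/p^2$ is a polynomial in $p$. Its square is $4(A+Bp)$, which forces $B=0$. Then $zp=\sqrt A$ and $Q=\sqrt A+A'/2$, so $B_1=0$ and $[e^W]=0$.

Both cases contradict non-uniformity, and Theorem 3 is proved. ∎

### 5.4 Electrolytes and Sources

Extracellular fluid contains several ion species and exchanges them with cells. Neither feature by itself removes the obstruction.

**Proposition 1.** *Let two species with densities $\rho_i>0$, laminar mobilities $\mu_i$ and nonzero valences $q_1\neq q_2$ move in any smooth potential $\varphi$. Suppose that both fluxes $-\mu_i(\nabla\rho_i+q_i\rho_i\nabla\varphi)$ obey the continuity equation, are parallel to $\mathbf n$, and are nonzero at some common point and time. Then $\Gamma$ is part of a plane, a sphere or a circular cylinder.*

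*Proof.* As in (4), each $\log\rho_i+q_i\varphi$ and each velocity $v_i$ depends only on $(z,t)$. We work in these variables, on an open set where $v_1v_2\ne0$. Let $H=G_z/G=\sum_k\kappa_k/(1+z\kappa_k)$. The continuity equations give
$$[\varphi_t]/v_i+[\varphi_z]=[H]/q_i,\qquad i=1,2 .$$
If $[H]=0$ on a depth interval, the principal curvatures are constant.

Otherwise we may assume $[H]\neq0$. Subtraction shows $v_1\neq v_2$, so $[\varphi_t]=\beta[H]$ with $\beta\neq0$, and $[\varphi_z]=\alpha[H]$. Cross differentiation gives $H_z=\lambda H+\lambda_0$, with $\lambda,\lambda_0$ independent of $\mathbf x$. At a fixed time, Lemma 1 lets us take them rational in $z$. At a focal point $H_z$ has a double pole and $H$ only a simple one, so every focal point is a pole of $\lambda$ or $\lambda_0$. The principal curvatures thus take finitely many values and are again constant. The claim follows from [9]. ∎

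**Proposition 2.** *Let $C=\mathbb R^2\times(-\ell,\ell)$, $\epsilon=1$, and let $\mu,b$ be laminar. Drop Eq. (2), thereby allowing arbitrary membrane sources. If at some instant $\mathbf j$ is parallel to $\mathbf n$ and $0<m\le\rho\le M$, then at that instant*
$$|\varphi(\mathbf x,z)-\varphi(\mathbf x',z)|\le\log\frac Mm\cdot\frac{\cosh(\sqrt m\,z)}{\cosh(\sqrt m\,\ell)}\qquad\text{for all }\mathbf x,\mathbf x' .$$

*Proof.* For $\mathbf h\in\mathbb R^2$ put
$$d=\varphi(\mathbf x,z)-\varphi(\mathbf x+\mathbf h,z)=\log\rho(\mathbf x+\mathbf h,z)-\log\rho(\mathbf x,z).$$
Then $|d|\le\log(M/m)$. By (3), $\Delta d=\bar\rho\,d$, where $\bar\rho\ge m$ is the logarithmic mean of the two densities. The claimed bound is a positive solution of $\Delta w=mw$ and equals $\log(M/m)$ at $z=\pm\ell$. The maximum principle for bounded solutions in a slab gives $|d|\le w$. ∎

Lateral potential differences are thus confined to boundary layers whose width is at most of the order of the Debye length $m^{-1/2}$.

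## 6 Discussion

In this contribution we determined the surfaces whose normals can be the current lines of source-free electrodiffusion with one ion species. There are five in laminar media and four in the homogeneous medium. The cone (7) shows that the isoparametric list known from heat conduction and ideal flow does not carry over, even for constant coefficients.

Some restriction on the medium is necessary. On any surface, one may solve $-\Delta\varphi=e^{z-\varphi}$ locally and put $\rho=e^{z-\varphi}$ and $\mu=1/(\rho G)$. This yields the steady palisade current $-\mathbf n/G$, at the price of a laterally varying mobility.

For the observation model of [5], the results show how much is lost by eliminating the electric field. In our units its scalar equation for the homogeneous medium is
$$\rho_t=\Delta\rho-\rho^2-(\mathbf j+\nabla\rho)\cdot\nabla\rho/\rho .$$
It is solved by $\rho=1/t$ for every $\mathbf j$. The full system, in contrast, admits no nonzero palisade current on a closed folded cortex. On a round one, any two electrodes at equal depth record the same potential. On a flat one with an insulating layer, the current cannot form a lateral bump or traveling wave.

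These conclusions concern the identification of the dendritic current with the total extracellular current. They leave the dipole picture of pyramidal cells intact. A spatially structured model can instead treat the dendritic current as an impressed source and let the return current flow tangentially, as volume conductor theory does [2].

At the present stage, we have classified all admissible surfaces, but all solutions only for flat and closed cortices in the homogeneous medium. The laterally varying solutions on cylinders, cones and spherical patches remain to be listed.
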